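# GOAL-SEEKING PORTFOLIOS IN AN UNKNOWN MARKET: THE PRICE OF IGNORANCE AND WHEN IT VANISHES

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study an investor who must reach a goal, or beat a benchmark by a given factor, after $n$ trading periods, and who does not know the law of the returns. The return vectors of the $d$ risky assets are bounded, independent and identically distributed, and the market may be incomplete. We assume that the growth-optimal portfolio is unique and interior to the position limits, and that its log return net of the benchmark is not constant. We construct a policy that uses only the goal, the deadline and past data. At any fixed confidence level, and up to a power of $\log n$, it reaches goals $n^{\rho^2-d/2}$ times those reached by the growth-optimal investor who knows the law. Here $\rho^2$ is the fraction of the variance of that log return which can be hedged. No policy improves this exponent throughout a neighborhood of any such law. With one stock and $\rho^2>1/2$, the uninformed investor therefore outperforms the informed growth-optimal investor. When there are finitely many scenarios, every policy that ignores the goal, including Cover's universal portfolio, is limited to the exponent $-d/2$ for most laws. We also find the optimal exponent in every smooth parametric model whose growth rate has no critical point. Ignorance leaves the exponent unchanged exactly when the growth-optimal portfolio is stationary along the level sets of the growth rate. This holds in every one-parameter model, so the drift independence known for a single Brownian stock is, to this order, a general phenomenon.

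*Keywords:* Optimal gambling; goal problems; universal portfolios; incomplete markets; benchmarking; parameter uncertainty

AMS 2020 Subject Classification: Primary 91G10; 60G40. Secondary 93E20; 62F12; 94A15

### 1. Introduction

An investor's objective is often a target and a date. The problem of maximizing the probability of meeting such a target goes back to Breiman [3], who showed that the growth-optimal portfolio of Kelly [11] is asymptotically optimal for it. In continuous time it was solved for one stock by Kulldorff [13] and Heath [8], and for a complete market with many stocks by Browne [4]. Browne identified the optimal policy with a digital option on the growth-optimal portfolio, and extended it to stochastic benchmarks. A general treatment through the Neyman–Pearson lemma is given in [7].

These solutions require the law of the returns, which an investor does not know. There is one striking exception. For a single Brownian stock with constant coefficients, the optimal policy is the same for every positive excess drift. Browne explained this by risk-neutral pricing, and observed that it fails once there are two stocks [4, Remarks 3.2 and 4.1]. Karatzas [10] treated the one-stock problem with a prior on the drift. This leaves two questions. How much does a goal-seeking investor lose by not knowing the market? And in which markets does she lose nothing?

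For the objective of growth, the first question has a classical answer. Cover's universal portfolio [6] trails the best constant portfolio in $d$ risky assets by a factor of order $n^{d/2}$, and this is unimprovable in the worst case [17]. The corresponding lower bound for most laws in data compression is due to Rissanen [18]; see also [16]. This theory does not use a goal.

Goals and deadlines have recently become prominent in testing by betting. Policies that adjust the stake to the remaining time and distance are studied in [5, 20, 22]. Martinez-Taboada and Ramdas [14] attain the Gaussian benchmark for one asset with a fixed goal and a vanishing edge. For a fixed favorable market, Taga, Oymak and Shekhar [20] give conditions under which one should bet more than Kelly when behind schedule and less when ahead. They point to the unknown law as the main obstacle to implementing this, and address it by reinforcement learning.

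In this paper we answer both questions, up to powers of $\log n$, for bounded independent and identically distributed returns with an interior, nondegenerate growth-optimal portfolio. Let $g$ and $v$ be the mean and variance of that portfolio's log return, net of the benchmark. We show that the largest goal $b$ that can be reached with probability $1-\alpha$ without knowledge of the law satisfies

$$\log b=ng+\Phi^{-1}(\alpha)\sqrt{nv}+\Big(\rho^2-\frac d2\Big)\log n+O(\log\log n),\tag{1.1}$$

where $\rho^2\in[0,1]$ is a squared multiple correlation defined in Section 2. One family of policies attains (1.1) for all such laws. The matching upper bound holds in a local minimax sense and, with finitely many scenarios, outside a set of laws of vanishing measure. The first two terms are those of the Kelly investor who knows the law. The third, a power of $n$ in terms of wealth, is our subject.

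The reason for the answer is that *the goal is itself an observation*. A change of policy at this order matters only when the goal is nearly tied, and then $g$ is close to $(\log b)/n$. The investor may therefore act as if she had been told the growth rate. If only one parameter is unknown, she has been told everything. In general she must pay to learn the part of the optimal portfolio that the growth rate does not determine.

The closest earlier work is in data compression. A horse race is a complete market in which a goal problem is a coding problem. There the coefficient of $\log n$ was found by Strassen [19] for a known law, and by Kosut and Sankar [12] and Iri and Kosut [9] for an unknown one, with remainder $O(1)$. The observation that the cost of universality is governed by the dimension of a level set appears in [12]. In a complete market, any event can be bought at a known price, and those proofs proceed by counting sequences. In an incomplete market the desired event cannot be replicated, and the exponent is no longer a half-integer. We must construct both a trading policy and a history-dependent pricing measure whose exponents match.

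The paper is arranged as follows. Section 2 gives the model, and Section 3 the main theorems and the policy. Section 4 relates them to drift independence. Section 5 contains the estimate behind both the lower and the upper bounds, and Section 6 the proofs. Section 7 treats policies that ignore the goal.

### 2. The model

In period $t$ the investor observes an outcome $\omega_t$ in a measurable space $\Omega$. The outcomes are independent with common law $P$, and $\mathcal F_t=\sigma(\omega_1,\dots,\omega_t)$. Prices are discounted. The excess returns of the risky assets are $R_t=R(\omega_t)$, and the benchmark is

$$B_t=\exp\{q(\omega_1)+\dots+q(\omega_t)\},$$

where $R:\Omega\to\mathbb R^d$ and $q:\Omega\to\mathbb R$ are known bounded measurable functions. The benchmark need not be tradable. The case $q=0$ is that of a constant goal.

Position limits are given by a compact convex set $\mathcal C\subset\mathbb R^d$ with nonempty interior, such that $1+f'R\ge0$ on $\Omega$ for all $f\in\mathcal C$. A *policy* is a sequence of $\mathcal F_t$-measurable vectors of proportions $f_t\in\mathcal C$. Its wealth and its probability of success are

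$$X_0=1,\qquad X_{t+1}=X_t(1+f_t'R_{t+1}),\qquad V_n^f(P;b)=P(X_n\ge bB_n).$$

Let $\mathcal C_\eta$ be the set of points whose closed $\eta$-ball lies in $\mathcal C$. For $f\in\mathcal C_\eta$ we have $1+f'R\ge\max(\eta|R|,1-|f||R|)$, which is bounded away from zero.

Suppose that $E[RR']$ is nonsingular and that $E\log(1+f'R)$ is maximized at an interior point $\pi=\pi(P)$ of $\mathcal C$. Put

$$\ell=\log(1+\pi'R)-q,\quad g=E\ell,\quad \xi=\ell-g,\quad v=E\xi^2,\quad Y=\frac R{1+\pi'R}.\tag{2.1}$$

We call $P$ *regular* if these conditions hold and $v>0$. The first-order condition for $\pi$ is $EY=0$. Define

$$A=E[YY'],\qquad \beta=\frac{A^{-1}E[Y\xi]}{v},\qquad \rho^2=\beta'E[Y\xi]=v\,\beta'A\beta.\tag{2.2}$$

A change of portfolio from $\pi$ to $f$ multiplies wealth by $1+(f-\pi)'Y$. Thus the span $H$ of the components of $Y$ is the space of risks that can be hedged, and $\rho^2$ is the fraction of the variance of $\xi$ that lies in $H$. In a complete market $\rho^2=1$.

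Let $\mathcal P_\eta$ be the class of regular laws with $\pi\in\mathcal C_{2\eta}$, $E[RR']\ge\eta\,\mathrm{Id}$ and $v\ge\eta$. Every regular law lies in some $\mathcal P_\eta$.

A *smooth model* is a family $\{P_\theta\}$ of distinct regular laws, indexed by an open set $\Theta\subset\mathbb R^k$, with these properties:

- The laws have densities $p_\theta$ for a common measure. The function $\log p_\theta(\omega)$ is infinitely differentiable in $\theta$, and it and each derivative are bounded on $\Theta_1\times\Omega$ for compact $\Theta_1\subset\Theta$.
- The information matrix $I=E_\theta[ss']$ is nonsingular, where $s=\nabla\log p_\theta$.
- The growth rate satisfies $\nabla g\ne0$ on $\Theta$.

By the implicit function theorem, the quantities in (2.1) and (2.2) are smooth in $\theta$. Differentiating $E_\theta Y=0$ and $g=E_\theta\ell$ gives, for $J=\partial\pi/\partial\theta$,

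$$AJ=E[Ys'],\qquad\nabla g=E[\xi s].\tag{2.3}$$

Set

$$\Gamma=I^{-1}-\frac{I^{-1}\nabla g\,\nabla g'I^{-1}}{\nabla g'I^{-1}\nabla g},\qquad \chi=\operatorname{tr}(J'AJ\,\Gamma),\qquad\kappa=\frac{\rho^2-\chi}2.\tag{2.4}$$

The matrix $\Gamma$ is the Cramér–Rao bound for $\theta$ when $g(\theta)$ is known. As a yardstick we also allow $k=0$, a single known law, with $\chi=0$. We write $k_0=\max(k-1,0)$.

### 3. Maximizing the probability of success when the law is unknown

**Remark on notation.** The standard normal density and distribution function are $\phi$ and $\Phi$. We write $\lambda=\log\log n$, $\varepsilon_n=\lambda/\sqrt n$ and

$$\Psi_n(P,b;\kappa)=\Phi\Big(\frac{ng+\kappa\log n-\log b}{\sqrt{nv}}\Big).$$

By the Berry–Esseen theorem, the constant policy $\pi(P)$ succeeds with probability $\Psi_n(P,b;0)+O(n^{-1/2})$.

**Theorem 3.1.** *(i) There are policies $f^{n,b}$, not depending on $P$, with the following property. For every $\eta>0$ there is $C$ such that, for all large $n$, all $b>0$ and all $P\in\mathcal P_\eta$,*

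$$V_n^{f^{n,b}}(P;b)\ge\Psi_n(P,b;\rho^2-d/2)-C\varepsilon_n.$$

*(ii) For every regular $P_0$ there is $C$ such that the following holds for all large $n$. For every $b>0$ and every policy $f$ there is a regular law $P$, with $g(P)=g(P_0)$ and $|dP/dP_0-1|\le1/\log n$, for which*

$$V_n^f(P;b)\le\Psi_n(P,b;\rho^2(P)-d/2)+C\varepsilon_n.$$

**Theorem 3.2.** *Let $\Theta_0$ be a compact set of parameters of a smooth model.*

*(i) There are policies $f^{n,b}$, not depending on $\theta$, and a constant $C$ such that, for all large $n$, all $b>0$ and all $\theta\in\Theta_0$,*

$$V_n^{f^{n,b}}(P_\theta;b)\ge\Psi_n(P_\theta,b;\kappa(\theta))-C\varepsilon_n.$$

*(ii) For every $\nu>0$ there is $C$ such that, for all large $n$, all $b>0$ and every policy $f$, the set*

$$\{\theta\in\Theta_0:V_n^f(P_\theta;b)>\Psi_n(P_\theta,b;\kappa(\theta))+C\varepsilon_n\}\tag{3.1}$$

*is covered by at most $n^{k_0/2}(\log n)^{-\nu}$ balls of radius $n^{-1/2}$. In particular it is empty if $k\le1$.*

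It takes of order $n^{k_0/2}$ such balls to cover a piece of a level set of $g$. So (3.1) is negligible even among the laws for which the goal is nearly tied.

To restate this in terms of wealth, fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(\alpha)$. For any family $\{f^{n,b}\}$, let $b_n(P)$ be the supremum of those $b$ such that every goal $b'\le b$ is reached by $f^{n,b'}$ with probability at least $1-\alpha$.

**Corollary 3.3.** *The policies of Theorem 3.2(i) satisfy, on $\Theta_0$,*

$$\log b_n\ge ng+z\sqrt{nv}+\kappa\log n-C\lambda.$$

*Those of Theorem 3.1(i) satisfy the same bound on $\mathcal P_\eta$, with $\rho^2-d/2$ in place of $\kappa$. Conversely, if $k\ge1$ and $\nu>0$, there is $C$ such that every family satisfies*

$$\log b_n\le ng+z\sqrt{nv}+\kappa\log n+C\lambda$$

*for all $\theta\in\Theta_0$ outside a set of Lebesgue measure $O((\log n)^{-\nu})$.*

**Remark 3.1. Borrowing.** The proofs of the upper bounds use only solvency, and not the constraint $f_t\in\mathcal C$. If $\pi$ is interior to the no-borrowing constraint, the exponent is therefore attained without borrowing, and unlimited borrowing cannot raise it. The exact Brownian policy, in contrast, borrows heavily near the deadline [4, Section 5.1].

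**Remark 3.2. Scope.** The bounds hold for every $b$. They are informative for goals whose probability stays away from 0 and 1, that is, when $\log b=ng+O(\sqrt n)$. We do not claim that the remainder $\log\log n$ is sharp.

#### 3.1. The policy

Fix $\eta$, and put $r=(\log b)/n$ and $m=\lfloor n/2\rfloor$. Let $\hat\pi_t$ maximize $\sum_{i\le t}\log(1+f'R_i)$ over $\mathcal C_\eta$. Obtain $\hat g_t$ and $\hat\beta_t$ from (2.1) and (2.2) by replacing $\pi$ with $\hat\pi_t$ and $P$ with the empirical law. Set $\hat\beta_t=0$ if it is undefined or its norm exceeds $1+\sup_{\mathcal P_\eta}|\beta|$. For $1\le t\le m$ put

$$\pi_t=\hat\pi_t+\hat\beta_t\,(r-\hat g_t),\tag{3.2}$$

replaced by $\hat\pi_t$ if it falls outside $\mathcal C_\eta$. Let $\pi_0$ be any point of $\mathcal C_\eta$. For $m\le t<n$ put

$$\tilde L_t=\sum_{i\le t}\{\log(1+\pi_m'R_i)-q(\omega_i)\},\qquad\hat h_t=\frac{nr-\tilde L_t}{n-t}-r.\tag{3.3}$$

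Let $h_t=\hat h_t$ if $n-t\ge(\log n)^4$ and $|\hat h_t|\le1/\log n$, and let $h_t=0$ otherwise. The policy is

$$f_t=\pi_t\quad(t<m),\qquad f_t=\pi_m+\hat\beta_mh_t\quad(t\ge m).\tag{3.4}$$

It takes values in $\mathcal C$ once $n$ exceeds a bound depending on $\eta$.

In the first half the investor *learns*, correcting her estimate as if the growth rate were known to be $r$. In the second half she *steers*, in proportion to the excess over $r$ of the growth rate that she still needs. Learning will cost $\frac12(d-\rho^2)\log n$, and steering will earn $\frac12\rho^2\log n$.

The policy $f^{n,b}$ of Theorem 3.1 puts half the initial capital into Cover's portfolio, and the fraction $2^{-i-1}$ into (3.4) with $\eta=1/i$, for $i\ge1$. A component that is not defined for the given $n$ holds a fixed interior portfolio. The proportions of the combined account are averages of points of $\mathcal C$.

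### 4. Connections with drift independence

#### 4.1. When ignorance is free

Comparing Theorem 3.2 with its case $k=0$ shows that not knowing $\theta$ divides the attainable goal by $n^{\chi/2}$, up to a power of $\log n$. Choose a basis $y_1,\dots,y_{k_0}$ of the tangent space $\{y:y'\nabla g=0\}$, orthonormal for the inner product given by $I$. Then $\Gamma=\sum_iy_iy_i'$, and

$$\chi=\sum_i(Jy_i)'A(Jy_i).\tag{4.1}$$

This proves the following.

**Proposition 4.1.** *In a smooth model, $\chi(\theta)=0$ if and only if the derivative of $\pi$ at $\theta$ vanishes in every direction tangent to the level set of $g$. In particular $\chi=0$ whenever $k=1$.*

In a one-parameter model, then, a single policy is optimal to within $O(\varepsilon_n)$ for all parameter values in a compact set at once. This requires neither completeness, nor normality, nor a single stock.

By (2.3), $(Jy_i)'Y$ is the projection of $y_i's$ on $H$. The functions $y_i's$ and $\xi/\sqrt v$ are orthonormal, and $H$ has dimension $d$. Hence Bessel's inequality and (4.1) give

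$$\chi\le d-\rho^2,\quad\text{with equality if the span of the scores contains }H\text{ and }\xi.\tag{4.2}$$

If $\Omega$ is finite, the strictly positive regular laws form a smooth model whose scores span all functions of mean zero. There $\kappa=\rho^2-d/2$, and Corollary 3.3 gives (1.1) for most laws.

With no model at all, the price of ignorance is $n^{(d-\rho^2)/2}$. The exponent vanishes only if $d=1$ and $\rho^2=1$. For $q=0$ this says that $(1+\pi R)(\log(1+\pi R)-g)$ is almost surely proportional to $R$. By strict convexity the stock then has a two-valued return, the discrete counterpart of the one-stock Brownian market.

#### 4.2. Complete markets

When $\rho^2=1$ the exponent is $1-d/2$. For a horse race with $d+1$ horses this agrees with the coding result of [12].

It also agrees with a classical calculation in the Brownian model of [4]. Let the market price of risk $\vartheta\in\mathbb R^d$ be unknown and nonzero, and let $\tilde W$ be the risk-neutral Brownian motion. The digital option paying $b$ on $\{|\tilde W_T|\ge y\}$ can be hedged without knowing $\vartheta$. For $y$ of order $T$ its price is of order $b\,T^{(d-2)/2}e^{-y^2/2T}$. It pays with probability $1-\alpha$ when $y=|\vartheta|T+z\sqrt T+O(1)$. Unit initial capital therefore buys

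$$\log b=\tfrac12|\vartheta|^2T+z|\vartheta|\sqrt T+(1-d/2)\log T+O(1).$$

#### 4.3. Beating the informed Kelly investor

If $d=1$ and $\rho^2>1/2$, the exponent in Theorem 3.1 is positive. An investor who knows nothing about the law then reaches polynomially larger goals than one who knows it and plays Kelly.

For an example, let $q=0$, $\mathcal C=[-1,1]$ and $R\in\{-1,0,1\}$, with $P(R=0)=y\in(0,1)$. Let $g_1$ and $v_1$ be the mean and variance of $\ell$ given $R\ne0$. The variable $\ell-g_1\mathbf 1_{\{R\ne0\}}$ is a multiple of $Y$, and $\mathbf 1_{\{R\neq0\}}$ is orthogonal to $Y$. Hence

$$\rho^2=\frac{v_1}{v_1+yg_1^2}.$$

This takes every value in $(0,1)$ as the edge varies, and tends to 1 as the edge tends to zero.

### 5. Analysis of learning and steering

The wealth of our policy and the density of our pricing measure are products of the same form. In this section we find the distribution of such a product near the goal.

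Let $P\in\mathcal P_\eta$ and suppose that, for a fixed $K$,

$$|r-g|\le K\sqrt{\lambda/n}.\tag{5.1}$$

Put

$$L_n=\sum_{i\le n}\ell(\omega_i),\qquad W=\{|L_n-nr|\le(\log n)^2\}.$$

We write $\|\cdot\|_\infty$ for the supremum over $\Omega$, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\bar u_t=t^{-1}\sum_{i\le t}u(\omega_i)$.

We are given random functions $\psi_0,\dots,\psi_m$ and $\tilde w$ on $\Omega$, where $\psi_t$ is determined by $\mathcal F_t$ and $\tilde w$ by $\mathcal F_m$. We are also given an $\mathcal F_m$-measurable $\pi_m\in\mathcal C_\eta$, which defines $h_t$ as in Section 3.1. Assume that there are nonrandom functions $u$, $a$ (vectors) and $w$ (a scalar), bounded by $C$ and of mean zero, such that for all $p\ge2$:

**(A1)** $1/C\le1+\psi_t\le C$, $\int\psi_t\,dP=0$ and $\|\tilde w\|_\infty\le C$.

**(A2)** For $1\le t\le m$ there is an $\mathcal F_t$-measurable vector $\Delta_t$, with $|\Delta_t|\le C$, such that

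$$\|\psi_t-\Delta_t'a\|_\infty\le C|\Delta_t|^2,\qquad\|\Delta_t-\bar u_t\|_p\le C_p(1/t+|r-g|).$$

**(A3)** The $L^p$ norm of $|\pi_m-\pi|+\|\tilde w-w\|_\infty$ is at most $C_p\sqrt{\lambda/n}$.

Define

$$G=\sum_{t=0}^{n-1}\log\{1+\psi_{t\wedge m}(\omega_{t+1})\}+\sum_{t=m}^{n-1}\log\{1+h_t\tilde w(\omega_{t+1})\},$$

$$N=\operatorname{tr}\big(E[uu']E[aa']\big),\qquad\gamma=E[w\xi]-\tfrac12vE[w^2]-\tfrac12N.$$

**Proposition 5.1.** *For $\sigma=\pm1$ and $|x-nr|\le\frac12(\log n)^2$,*

$$P(L_n+\sigma G\mathbf 1_W\ge x)=\Phi\Big(\frac{ng+\sigma\gamma\log n-x}{\sqrt{nv}}\Big)+O(\varepsilon_n).\tag{5.2}$$

*The error depends only on the market, $\eta$, $K$ and the constants in (A1)–(A3).*

*Proof.* We use two standard results. By the Berry–Esseen theorem, the distribution function of a sum of $j$ copies of $\xi$ is within $Cj^{-1/2}$ of its normal approximation. By Burkholder's inequality, martingale differences satisfy $\|\sum_td_t\|_p^2\le C_p\sum_t\|d_t\|_p^2$.

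Write $U=\mathcal O(c_n)$ if $|U|\le c_n(\Xi_1+\Xi_2)$ on $W$, where $\Xi_1\ge0$ depends only on the first $m$ outcomes, $\Xi_2\ge0$ only on the others, and both have uniformly bounded moments of every order. Such bounds can be added and multiplied. Put $n_1=\lfloor n/(\log n)^2\rfloor$ and $\tau=\lceil(\log n)^4\rceil$.

*Step 1: learning.* By (A2), both $|\Delta_t|$ and $\|\psi_t\|_\infty$ have $L^p$ norm $O(\delta_t)$, where $\delta_t=t^{-1/2}+\sqrt{\lambda/n}$. We have

$$\sum_{t\le m}\delta_t^2=O(\log n),\qquad\sum_{n_1\le t\le m}\delta_t^2=O(\lambda),\qquad\sum_{t\le m}\delta_t^3=O(1).$$

The variables $\psi_t(\omega_{t+1})$ are martingale differences, and $\log(1+\psi_t)=\psi_t+O(\psi_t^2)$. So the terms of the first sum in $G$ with $n_1\le t<m$ add up to $\mathcal O(\lambda)$, and

$$Z_1=\sum_{t<n_1}\log\{1+\psi_t(\omega_{t+1})\}$$

satisfies $\|Z_1\|_p=O(\log n)$.

Next, $E(\bar u_t'a(\omega_{t+1}))^2=N/t$. By (A2),

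$$E\psi_t(\omega_{t+1})^2=N/t+O\big(\delta_t(1/t+\sqrt{\lambda/n})\big),$$

and these errors sum to $O(\lambda)$. Expanding the logarithm one order further gives

$$EZ_1=-\tfrac12N\log n+O(\lambda).$$

The terms of the first sum with $t\ge m$ add up to

$$\Delta_m'\sum_{i>m}a(\omega_i)+O(n|\Delta_m|^2)=\mathcal O(\lambda).$$

*Step 2: steering.* We read the outcomes backwards. For $\tau\le j\le n-m$ put $t=n-j$. Let $w_j$ and $\xi_j$ be the values of $w$ and $\xi$ at $\omega_{t+1}=\omega_{n+1-j}$. In this step $\bar\xi_j$ and $\bar Y_j$ denote averages over the *last* $j$ outcomes, and sums run over $\tau\le j\le n-m$.

Since

$$\log(1+\pi_m'R)-q=\ell+(\pi_m-\pi)'Y+O(|\pi_m-\pi|^2),$$

assumption (A3) gives $\tilde L_n=L_n+\mathcal O(\lambda)$. Hence $\Lambda:=\tilde L_n-nr=\mathcal O((\log n)^2)$. Writing $\tilde L_t$ as $\tilde L_n$ less its last $j$ terms, we find from (3.3) that

$$\hat h_t=\bar\xi_j+d_j,\qquad d_j=g-r-\Lambda/j+e_j,\qquad|e_j|\le C|\pi_m-\pi|\,(|\bar Y_j|+|\pi_m-\pi|).$$

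The averages have $L^p$ norm $O(j^{-1/2})$, so $\sum|e_j|=\mathcal O(\lambda)$. The sums $\sum w_j$ and $\sum|\bar\xi_j|$ are $\mathcal O(\sqrt n)$. The sums $\sum w_j/j$ and $\sum|\bar\xi_j|/j$ are $\mathcal O(\tau^{-1/2})$. So is $\max_j|\bar\xi_j|$, by Doob's inequality for the reverse martingale $\bar\xi_j$. Together with (5.1), these bounds give

$$\sum d_jw_j=\mathcal O(\lambda),\qquad\sum|d_j\bar\xi_j|=\mathcal O(\lambda),\qquad\sum d_j^2=\mathcal O(\lambda),\tag{5.3}$$

$$\max_j|\hat h_t|=\mathcal O((\log n)^{-2}).\tag{5.4}$$

It follows that $\sum\hat h_t^2=\mathcal O(\log n)$, $\sum|\hat h_t|^3=\mathcal O(1)$ and $\sum|\hat h_t|=\mathcal O(\sqrt{\lambda n})$.

Let $W'$ be the part of $W$ on which $\max_j|\hat h_t|\le1/\log n$. There $h_t=\hat h_t$ throughout our range. Expand the logarithm, replace $\tilde w$ by $w$ using (A3), and apply (5.3). On $W'$ the second sum in $G$ equals

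$$\sum\big(\bar\xi_jw_j-\tfrac12\bar\xi_j^2w_j^2\big)+\mathcal O(\lambda).\tag{5.5}$$

Now

$$\bar\xi_jw_j=\frac{j-1}j\,\bar\xi_{j-1}w_j+\frac{\xi_jw_j}j.$$

The first term is a martingale difference in the reversed order, with $L^p$ norm $O(j^{-1/2})$. The second is $O(1/j)$ and has mean $E[w\xi]/j$. Also $\bar\xi_j^2w_j^2$ has $L^p$ norm $O(1/j)$ and mean $vE[w^2]/j+O(j^{-2})$. Hence the terms of (5.5) with $j>n_1$ add up to $\mathcal O(\lambda)$. The sum $Z_2$ of those with $j\le n_1$ satisfies

$$\|Z_2\|_p=O(\log n),\qquad EZ_2=\big(E[w\xi]-\tfrac12vE[w^2]\big)\log n+O(\lambda).$$

Put $Z=Z_1+Z_2$. This variable depends only on the first $n_1$ and the last $n_1$ outcomes, and we have shown that

$$G=Z+\mathcal O(\lambda)\ \text{ on }W',\qquad\|Z\|_2=O(\log n),\qquad EZ=\gamma\log n+O(\lambda).\tag{5.6}$$

*Step 3: replacing $G\mathbf 1_W$ by $Z$.* Suppose that an event $D$ and variables $U$ and $\Xi\ge0$ do not depend on some fixed block of at least $n/4$ outcomes. Applying the Berry–Esseen theorem to that block gives

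$$P\big(D\cap\{|L_n-U|\le\Xi\}\big)\le Cn^{-1/2}E[(1+\Xi)\mathbf 1_D].\tag{5.7}$$

Such a block exists for the pair $(Z,\Xi_1)$, and also for $(Z,\Xi_2)$. The events $\{L_n+\sigma G\mathbf 1_W\ge x\}$ and $\{L_n+\sigma Z\ge x\}$ can differ in three ways.

(a) On $W'$, by (5.6), only if $|L_n+\sigma Z-x|\le2\lambda\Xi_i$ for $i=1$ or $2$. By (5.7) this has probability $O(\varepsilon_n)$.

(b) On $W\setminus W'$. There (5.4) forces one of its bounding variables $\Xi_i$ to exceed $\frac12\log n$, an event of probability $O((\log n)^{-2})$. By (5.7), its intersection with $W$ has probability $O(n^{-1/2})$.

(c) Outside $W$, only if $\frac12(\log n)^2\le|L_n-x|\le|Z|$. By (5.7) this has probability at most $Cn^{-1/2}E[Z^2]/(\log n)^2=O(n^{-1/2})$.

*Step 4: replacing $Z$ by its mean.* Let $U$ be the sum of $\xi$ over the first $n_1$ and the last $n_1$ outcomes. Put $v_n=(n-2n_1)v$, $Z_0=\sigma(Z-EZ)$ and $y=(ng+\sigma EZ-x)/\sqrt{v_n}$. Conditioning on those outcomes,

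$$P(L_n+\sigma Z\ge x)=E\,\Phi\big(y+(U+Z_0)/\sqrt{v_n}\big)+O(n^{-1/2}).$$

Deleting $Z_0$ changes the integrand by

$$\phi(y)Z_0/\sqrt{v_n}+O\big((|U|+|Z_0|)|Z_0|/n\big).$$

The expectation of this change is $O((\sqrt{n_1}+\log n)(\log n)/n)=O(n^{-1/2})$. Reversing the conditioning, we obtain

$$P(L_n+\sigma Z\ge x)=P(L_n+\sigma EZ\ge x)+O(n^{-1/2}).$$

The Berry–Esseen theorem and (5.6) now give (5.2). ∎

### 6. Proofs of the main results

#### 6.1. Goals far from the typical wealth

We need two elementary bounds. First, $EY=0$ implies that $X_n/(B_ne^{L_n})$ has mean one under every policy. By Markov's inequality,

$$P(X_n\ge bB_n,\ L_n<nr-y)\le e^{-y}.\tag{6.1}$$

Second, the wealth $X_n^U$ of Cover's portfolio is the average of the wealths of the constant portfolios, taken uniformly over $\mathcal C$. Following [2], restrict the average to the set $(n\pi+\mathcal C)/(n+1)$. It has relative volume $(n+1)^{-d}$, and each of its members earns at least $n/(n+1)$ times as much as $\pi$ in each period. Therefore, for large $n$,

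$$\tfrac12X_n^U\ge\tfrac12e^{-1}(n+1)^{-d}B_ne^{L_n}\ge n^{-d-1}B_ne^{L_n}.\tag{6.2}$$

Fix $K$ so that $K^2>4v$ over the class of laws considered, and suppose that (5.1) fails. Then for bounded $\kappa$ and large $n$, the argument of $\Phi$ in $\Psi_n(P,b;\kappa)$ exceeds $\sqrt{2\lambda}$ in modulus, and there $\phi\le1/\log n$. So $\Psi_n$ varies by only $O(n^{-1/2})$ as $\kappa$ ranges over a bounded set.

By (6.1) with $y=\log n$, every policy succeeds with probability at most $\Psi_n(P,b;1)+O(n^{-1/2})$. By (6.2), a policy with half its capital in Cover's portfolio succeeds with probability at least $\Psi_n(P,b;-d-1)-O(n^{-1/2})$. This gives both the lower and the upper bounds for such goals. From now on we assume (5.1).

#### 6.2. Attaining the exponent

*Proof of Theorem 3.1(i).* We may take $\eta=1/i$, and consider the corresponding component (3.4). Put

$$\psi_t=(\pi_t-\pi)'Y,\qquad\tilde w=\frac{\hat\beta_m'R}{1+\pi_m'R}.$$

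Its wealth per unit of initial capital then satisfies $\log(X_n/B_n)=L_n+G$, and (A1) holds.

Apply Lemma A.1 to $\log(1+f'R)$, whose expectation is uniformly strongly concave on $\mathcal C_\eta$. With errors measured in any $L^p$, it gives $\hat\pi_t-\pi=A^{-1}\bar Y_t+O(1/t)$. Taylor expansion at $\pi$ yields

$$\hat g_t-g=\bar\xi_t+(\hat\pi_t-\pi)'\bar Y_t+O(|\hat\pi_t-\pi|^2)=\bar\xi_t+O(1/t).$$

The vector $\hat\beta_t$ is bounded. Near the true values it is a smooth function of finitely many sample means evaluated at $\hat\pi_t$. Hence $\hat\beta_t-\beta=O(t^{-1/2})$.

The right side of (3.2) is therefore $\pi+\bar u_t+O(1/t+|r-g|)$, where $u=A^{-1}Y-\beta\xi$. It is replaced only when its distance from $\pi$ exceeds $\eta$. The change is then at most a constant times the square of that distance, which is within the stated error. So (A2) and (A3) hold with $\Delta_t=\pi_t-\pi$, $a=Y$ and $w=\beta'Y$. By (2.2),

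$$N=\operatorname{tr}(A\,E[uu'])=d-\rho^2,\qquad E[w\xi]=vE[w^2]=\rho^2,\qquad\gamma=\rho^2-d/2.$$

Take $x=nr+(i+1)\log2$, and suppose that $L_n+G\mathbf 1_W\ge x$. On $W$, this component alone reaches the goal. Outside $W$ we must have $L_n>nr+(\log n)^2$, and then Cover's component reaches it by (6.2). Proposition 5.1 with $\sigma=1$ completes the proof. ∎

*Proof of Theorem 3.2(i).* Choose a compact neighborhood $\Theta_1\subset\Theta$ of $\Theta_0$. Its laws lie in some $\mathcal P_\eta$. Let $\hat\theta_t$ be the maximum likelihood estimator over $\Theta_1$. The laws are distinct and $I$ is nonsingular, so by compactness the Kullback–Leibler divergence between two of them is at least a constant times the squared distance of their parameters. Lemma A.1 gives, uniformly on $\Theta_0$,

$$\|\hat\theta_t-\theta-I^{-1}\bar s_t\|_p=O(1/t),\qquad P_\theta\big(|\hat\theta_n-\theta|>(\log n)/\sqrt n\big)\le Ce^{-c(\log n)^2}.\tag{6.3}$$

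Take one step towards the constraint $g=r$, as in restricted estimation [1]:

$$\theta_t=\hat\theta_t+(r-g(\hat\theta_t))\,\frac{I^{-1}\nabla g}{\nabla g'I^{-1}\nabla g}(\hat\theta_t).$$

Replace $\theta_t$ by $\hat\theta_t$ if it leaves $\Theta_1$, and use any fixed point of $\Theta_1$ at $t=0$. Taylor expansion, with the replacement handled as before, gives

$$\|\theta_t-\theta-\Gamma\bar s_t\|_p=O(1/t+|r-g|).\tag{6.4}$$

Note that $\Gamma s$ has covariance $\Gamma I\Gamma=\Gamma$. If $k=0$, simply put $\theta_t=\theta$.

Put half the capital into Cover's portfolio. Put the other half into (3.4), with $\pi_t=\pi(\theta_t)$ and with $\beta(\theta_m)$ in place of $\hat\beta_m$. Define $\psi_t$ and $\tilde w$ as above. Then (A1)–(A3) hold with

$$\Delta_t=\theta_t-\theta,\qquad u=\Gamma s,\qquad a=J'Y,\qquad w=\beta'Y.$$

Thus $N=\chi$ and $\gamma=\kappa$, and the proof ends as before. ∎

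#### 6.3. The upper bound

We construct one pricing measure that bounds the success probability under all the laws $P_\theta$ at once. Let

$$Q_\theta(d\omega)=\frac{P_\theta(d\omega)}{1+\pi(\theta)'R},\qquad w_\theta=\xi/v-\beta'Y,$$

where the right side of the second formula is evaluated at $\theta$. We have $1/(1+\pi'R)=1-\pi'Y$, and $w_\theta$ is orthogonal to $1$ and $Y$ in $L^2(P_\theta)$. Hence, for small $|h|$, $(1+hw_\theta)Q_\theta$ is a probability measure under which $R$ has mean zero.

Let $Q$ be the law on $\Omega^n$ under which $\omega_{t+1}$ has conditional law

$$Q_{\theta_t}\quad(t<m),\qquad(1+h_tw_{\theta_m})\,Q_{\theta_m}\quad(t\ge m).$$

Here $\theta_t$ is as in Section 6.2, and $h_t$ is computed from $\pi_m=\pi(\theta_m)$. The measure $Q$ does not depend on the true parameter, and every policy satisfies

$$E_QX_n=1.\tag{6.5}$$

Fix $\theta\in\Theta_0$, and put $1+\psi_t=dQ_{\theta_t}/dQ_\theta$ and $\tilde w=w_{\theta_m}$. Then

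$$B_n\,\frac{dQ}{dP_\theta^{\otimes n}}=e^{G-L_n}.\tag{6.6}$$

Moreover

$$\int(1+\psi_t)\,dP_\theta=\int(1+\pi(\theta)'R)\,dQ_{\theta_t}=1.$$

So by (6.4) and smoothness, (A1)–(A3) hold with

$$\Delta_t=\theta_t-\theta,\qquad u=\Gamma s,\qquad a=s-J'Y,\qquad w=w_\theta.$$

By (2.3), $E[aa']=I-J'AJ$. Since $\operatorname{tr}(\Gamma I)=k_0$, we get $N=k_0-\chi$. Also $E[w\xi]=vE[w^2]=1-\rho^2$. Hence

$$\gamma=\tfrac12(1-k_0)-\kappa.\tag{6.7}$$

The pricing measure thus learns and steers in exactly the directions in which the investor cannot trade.

*Proof of Theorem 3.2(ii).* Put $\nu_1=\nu+k+1$ and

$$x=nr-\tfrac12(1-k_0)\log n-\nu_1\lambda.$$

Proposition 5.1 with $\sigma=-1$, together with (6.7), gives

$$P_\theta(L_n-G\mathbf 1_W\ge x)\le\Psi_n(P_\theta,b;\kappa)+C_1\varepsilon_n.$$

Take $C\ge C_1+1$. Let $S=\{X_n\ge bB_n\}$, and let $\theta$ belong to (3.1); by Section 6.1 it satisfies (5.1). Then $S\cap\{L_n-G\mathbf 1_W<x\}$ has probability at least $\varepsilon_n$. Its part outside $W$ has $L_n<nr-(\log n)^2$, and so has probability at most $e^{-(\log n)^2}$ by (6.1). Using (6.3), we conclude that for large $n$ the event

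$$D_\theta=S\cap W\cap\{L_n-G<x\}\cap\{|\hat\theta_n-\theta|\le(\log n)/\sqrt n\}$$

satisfies $P_\theta(D_\theta)\ge n^{-1/2}$. By (6.6),

$$E_Q[X_n\mathbf 1_{D_\theta}]\ge b\,e^{-x}n^{-1/2}=n^{-k_0/2}(\log n)^{\nu_1}.$$

Parameters more than $2(\log n)/\sqrt n$ apart have disjoint events $D_\theta$. By (6.5), a subset of (3.1) with this separation has at most $n^{k_0/2}(\log n)^{-\nu_1}$ points. The balls of radius $2(\log n)/\sqrt n$ around a maximal such subset cover (3.1). Each of them is covered by $O((\log n)^k)$ balls of radius $n^{-1/2}$. ∎

*Proof of Theorem 3.1(ii).* Let $e=(e_1,\dots,e_k)'$ be an orthonormal basis, in $L^2(P_0)$, of the span of $\xi$ and the components of $Y$. Define $dP_\theta=(1+\theta'e)\,dP_0$. The functions $e_i$ are bounded, regularity persists for small $\theta$ by the implicit function theorem, and $\nabla g(0)=E[\xi e]\ne0$. So this is a smooth model near $0$.

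By (4.2), $\kappa=\rho^2-d/2$ at $\theta=0$. By smoothness the two sides differ by $O(|\theta|)$ nearby.

Consider the part of the level set $\{g(\theta)=g(0)\}$ on which $|\theta|\le c/\log n$, where $c=1/\|e\|_\infty$. Covering it requires at least a constant times $(\sqrt n/\log n)^{k-1}$ balls of radius $n^{-1/2}$. By Theorem 3.2(ii) with $\nu=k$, it contains a point outside (3.1). At that point, replacing $\kappa$ by $\rho^2-d/2$ changes $\Psi_n$ by $O(n^{-1/2})$. ∎

*Proof of Corollary 3.3.* The lower bounds follow by solving $\Psi_n-C\varepsilon_n\ge1-\alpha$ for $\log b$.

For the upper bound put $T_n(\theta)=ng+z\sqrt{nv}+\kappa\log n+C_2\lambda$. Choose $C_2$ so large that $\Psi_n+C\varepsilon_n<1-\alpha$ whenever $\log b\ge T_n(\theta)$, where $C$ is the constant in (3.1).

The function $T_n/n$ converges to $g$ together with its first derivatives, and $\nabla g\ne0$. Consider a ball that meets $\Theta_0$ and has radius $\varrho\le2(\log n)/\sqrt n$. For large $n$, the derivative of $T_n$ in some fixed direction is at least $cn$ throughout the ball. Hence

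$$\operatorname{vol}\{\theta\text{ in the ball}:T_n(\theta)\in[y_0,y_0+y]\}\le C\varrho^{k-1}y/n.\tag{6.8}$$

If $\log b_n(P_\theta)>T_n(\theta)+1$, then $\theta$ lies in the set (3.1) for the goal $e^j$ and its policy, where $j=\lceil T_n(\theta)\rceil$. For each $j$, Theorem 3.2(ii) and (6.8) confine such $\theta$ to a set of volume $O((\log n)^{-\nu}/n)$. There are $O(n)$ values of $j$. ∎

### 7. Policies that ignore the goal

The improvement over the classical exponent $-d/2$ cannot be obtained without using $b$. In a smooth model with $k\ge1$, put

$$\bar\chi=\operatorname{tr}(J'AJI^{-1}).$$

By (2.3), $\bar\chi=d$ when the span of the scores contains $H$. This includes the full model on a finite $\Omega$.

**Theorem 7.1.** *Fix a compact $\Theta_0\subset\Theta$, $\alpha\in(0,1)$ and $\nu>0$. There is $C$ such that, with*

$$T_n(\theta)=ng+z\sqrt{nv}-\tfrac12\bar\chi\log n+C\lambda,$$

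*the following holds for all large $n$ and every policy $f$. The set of $\theta\in\Theta_0$ for which $V_n^f(P_\theta;e^{T_n(\theta)})\ge1-\alpha$ has Lebesgue measure at most $(\log n)^{-\nu}$.*

*Proof.* Define $Q$ as in Section 6.3, but with $\theta_t=\hat\theta_t$ and no steering. Then $Q$ does not depend on any goal. Assumptions (A1)–(A3) hold with $u=I^{-1}s$, $a=s-J'Y$ and $w=\tilde w=0$. Thus $\gamma=-\frac12(k-\bar\chi)$.

Let $\theta$ lie in the set in question, and put $\nu_1=\nu+k+2$. Apply Proposition 5.1 with

$$nr=T_n(\theta),\qquad x=nr+\tfrac12k\log n-\nu_1\lambda.$$

Condition (5.1) holds with $K=1$ for large $n$. If $C$ is large enough,

$$P_\theta(L_n-G\mathbf 1_W\ge x)=\Phi\Big(-z-\frac{(C-\nu_1)\lambda}{\sqrt{nv}}\Big)+O(\varepsilon_n)\le1-\alpha-\varepsilon_n.$$

Define $D_\theta$ as before, with $b=e^{T_n(\theta)}$, and intersect it further with $\{|\sum_{i\le n}Y(\omega_i)|\le\sqrt n\log n\}$. By Hoeffding's inequality we still have $P_\theta(D_\theta)\ge n^{-1/2}$. So (6.6) gives

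$$E_Q[X_n\mathbf 1_{D_\theta}]\ge n^{-(k+1)/2}(\log n)^{\nu_1}.\tag{7.1}$$

Suppose that one sequence of outcomes lies in both $D_\theta$ and $D_{\theta'}$. Then $|\theta-\theta'|\le2(\log n)/\sqrt n$. By Taylor expansion and the bound on $\sum Y(\omega_i)$, the two values of $L_n$ differ by $O((\log n)^2)$. The sequence lies in both events $W$, so the same is true of $T_n(\theta)$ and $T_n(\theta')$.

The estimate (6.8) applies equally to the present $T_n$. It shows that each sequence lies in $D_\theta$ only for a set of $\theta$ of volume $O(n^{-(k+1)/2}(\log n)^{k+1})$. Integrate (7.1) over $\theta$, and use Fubini's theorem and (6.5). The measure of the set in question is $O((\log n)^{k+1-\nu_1})$, which proves the theorem. ∎

Table 1 collects the exponents for finitely many scenarios. The upper bounds in the last two rows hold for most laws, in the sense of Corollary 3.3 and Theorem 7.1.

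TABLE 1: Exponent of $n$ in the attainable goal, relative to the informed Kelly investor.

| What is unknown | Policy | Exponent |
|---|---|---|
| Nothing | Kelly | $0$ |
| At most one parameter, in a smooth model | Best using the goal | $\rho^2/2$ |
| The whole law | Best using the goal | $\rho^2-d/2$ |
| The whole law | Any that ignores the goal | at most $-d/2$ |

### Appendix. The estimators

We include a standard expansion in the uniform form used above.

**Lemma A.1.** *Let $U$ be a compact subset of a Euclidean space. Let $F(y,\omega)$ and its $y$-derivatives up to order three be bounded for $y$ in a neighborhood of $U$ and $\omega\in\Omega$. Suppose that the $\eta$-ball around $y_0$ lies in $U$, and that $EF(y_0,\cdot)-EF(y,\cdot)\ge\eta|y-y_0|^2$ on $U$. Let $\hat y_t$ be a measurable maximizer of $\sum_{i\le t}F(y,\omega_i)$ over $U$, and put $M=-E\nabla^2F(y_0,\cdot)$. Then there is a random variable $\zeta_t$, with $P(\zeta_t\ge x/\sqrt t)\le Ce^{-cx^2}$ for all $x>0$, such that*

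$$|\hat y_t-y_0|\le C\zeta_t,\qquad\Big|\hat y_t-y_0-M^{-1}\frac1t\sum_{i\le t}\nabla F(y_0,\omega_i)\Big|\le C\zeta_t^2.$$

*The constants depend only on $U$, $F$ and $\eta$.*

*Proof.* Let $\zeta_t$ be the largest deviation, over $y\in U$, of the sample means of $F$, $\nabla F$ and $\nabla^2F$ from their expectations. These functions are bounded and Lipschitz in a finite-dimensional parameter, so the entropy bound [21, Theorem 2.14.1] gives $E\zeta_t\le Ct^{-1/2}$. Changing one outcome changes $\zeta_t$ by at most $C/t$. The bounded difference inequality [15] then gives the tail estimate.

By optimality, $\eta|\hat y_t-y_0|^2$ is at most the deviation of the sample mean of $F(y,\cdot)-F(y_0,\cdot)$ from its expectation, taken at $y=\hat y_t$. This is at most $\zeta_t|\hat y_t-y_0|$ if $|\hat y_t-y_0|\le\eta$, and at most $2\zeta_t\le2\zeta_t|\hat y_t-y_0|/\eta$ otherwise. The first bound follows.

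If $C\zeta_t<\eta$, then $\hat y_t$ is interior and the sample gradient vanishes there. Expanding it at $y_0$ gives

$$0=\frac1t\sum_{i\le t}\nabla F(y_0,\omega_i)-M(\hat y_t-y_0)+O(\zeta_t^2).$$

Since $M\ge2\eta\,\mathrm{Id}$, the second bound follows. If $C\zeta_t\ge\eta$, it holds because its left side is bounded. ∎
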